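# Learning the Attention Paths: Kernel Renormalization with Trainable Queries and Keys under Mean-Field Attention Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-width Bayesian theory of deep multi-head attention of Tiberi, Mignacco, Irie and Sompolinsky describes how value weights combine attention paths when the query and key weights are frozen. We extend it to networks in which all weights are learned, with or without skip connections, under a mean-field scaling of the attention logits. We treat two attention-only architectures. In the first, the head dimension $G$ is proportional to the width $N$, and the logits are computed from the bare input and scaled by $1/G$. In the second, $G$ is fixed, and queries and keys are computed from the previous layer's output and scaled by $1/N$. Depth, number of heads, context length and a positive temperature are fixed. For every normalized dataset of size and dimension $O(N)$, we prove that the free energy is the minimum of an explicit action, and that the mean predictor is an average over near-minimizers. The errors are $O(N^{-1/12})$ and $O(N^{-1/4})$, respectively. The action contains a new kernel generated by the fluctuations of queries and keys. Solvable examples show that this kernel cannot be omitted, that attention can change by order one, and that the formula fails under $1/\sqrt G$ scaling.

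## 1 Introduction

A transformer [1] learns where to attend, through its query and key weights, and how to combine what it attends to, through its value weights. A theory of its generalization should describe both processes when the number of examples $P$ is comparable to the width $N$.

Tiberi et al. [2] described the second process. Using the kernel renormalization method of Li and Sompolinsky [3], they expressed the Bayesian mean predictor as kernel regression. Their kernel is a sum over pairs of *attention paths*, weighted by an order parameter $U$ that minimizes an action. The derivation is a formal saddle-point calculation. It freezes the queries and keys, computes attention from the bare input, and omits skip connections. They list all three restrictions as directions for further work, and single out the first as a particularly open one.

Other theories of learned attention take the width to infinity first [4, 5], or assume Gaussian tokens and a matched teacher [6, 7]. To our knowledge, none determines the posterior at $P\propto N$ on a general dataset. Part I of the appendices gives details.

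We treat this problem when the learned part of the logits has mean-field scaling. Our contributions are the following.

- We prove a variational formula for the free energy, with an error bound, when all weights are learned. The data need only satisfy norm bounds. Skip connections are allowed and, at fixed head dimension, so is attention computed from hidden activations.
- We express the mean predictor through near-minimizers of the action. We relate these to the overlaps of the learned weights and to the learned attention matrices.
- We identify a *query–key kernel* in the action. Adding a prior cost for queries and keys to the action of [2], without this kernel, gives a wrong free energy.
- We solve a task on which learning the attention takes the test error from 1 to 0, and a task on which attention changes by order one.

## 2 Model

An input is a sequence $x\in\mathbb R^{N_0\times T}$ of $T$ tokens, and $\hat x=x/\sqrt{N_0}$. The network has $L$ layers of $H$ heads, indexed by $e=(\ell,h)$:

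$$x^{(1)}=V^{(0)}\hat x,\qquad x^{(\ell+1)}=\rho\,x^{(\ell)}+\frac1{\sqrt{NH}}\sum_{h=1}^HV^{(\ell)h}x^{(\ell)}\Omega^{(\ell,h)},\qquad f=\frac{a\,x^{(L+1)}_{t^*}}{\sqrt N}.\tag{1}$$

Here $V^{(0)}\in\mathbb R^{N\times N_0}$, $V^{(\ell)h}\in\mathbb R^{N\times N}$ and $a\in\mathbb R^{1\times N}$. The parameter $\rho\in\{0,1\}$ switches on skip connections. The subscript $t^*$ selects one token or averages over tokens. The attention matrices take one of two forms, with the softmax applied to each column.

**Wide heads.** With $W^e_K,W^e_Q\in\mathbb R^{G\times N_0}$ and $G$ proportional to $N$,

$$\Omega^e=\operatorname{softmax}\big(B^e(x)+\gamma\,\hat x^\top M_e\hat x\big),\qquad M_e=\tfrac1G\,W_K^{e\top}W_Q^e.\tag{2}$$

**Narrow heads.** With $W^e_K,W^e_Q\in\mathbb R^{G\times N}$ and $G$ fixed,

$$\Omega^e=\operatorname{softmax}\Big(B^e(x)+\frac{\gamma}{N^2}\,x^{(\ell)\top}W_K^{e\top}W_Q^e\,x^{(\ell)}\Big).\tag{3}$$

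The constant $\gamma\ge0$ is fixed. The offset $B^e(x)$ is any fixed function of the input. It may have entries $-\infty$, as in a causal mask, provided each column has a finite entry.

**Comparison to the frozen model.** The model of [2] is the case of wide heads with $\gamma=\rho=0$, with its frozen logits placed in $B^e$. The factor $1/G$ in (2) is the attention scaling of the maximal-update parametrization [8]. In (3), queries and keys carry the factor $1/N$ of a mean-field readout. In both cases the learned logits are small under the prior, but they need not be small under the posterior (Sec. 4.2).

**Attention paths formulation.** Put $R^{(L+1)}=a$. Form $R^{(\ell)}$ by stacking, in order:

1. the rows of $R^{(\ell+1)}$, if $\rho=1$;
2. the rows of $R^{(\ell+1)}V^{(\ell)h}/\sqrt N$, for each $h$;
3. for narrow heads, the rows of all query and key matrices of layer $\ell$.

We call the rows in items 2 and 3 *new*. The rows of $R^{(1)}$ are the *effective weights*, and we index them by paths $\pi$. For narrow heads, a path may end at a query or a key instead of the readout, as in the circuit analysis of [9]. Define

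$$U^{(\ell)}=\tfrac1NR^{(\ell)}R^{(\ell)\top},\qquad U=U^{(1)},\qquad w=\tfrac1{\sqrt N}R^{(1)}V^{(0)}.\tag{4}$$

Let $\psi^{(\ell)}=R^{(\ell)}x^{(\ell)}/N$, with row blocks $\psi_{\rm skip},\psi_{V,h},\psi_{K,h},\psi_{Q,h}$. Then

$$\psi^{(1)}=w\hat x/\sqrt N,\qquad\psi^{(\ell+1)}=\rho\,\psi_{\rm skip}+H^{-1/2}\textstyle\sum_h\psi_{V,h}\,\Omega^{(\ell,h)},$$

and the learned logits in (3) equal $\gamma\psi_{K,h}^\top\psi_{Q,h}$. Hence

$$f(x)=f(x;w,M)=\sqrt N\,F_x\big(w\hat x/\sqrt N,\ \{\hat x^\top M_e\hat x\}_e\big),\tag{5}$$

where $M$ is absent for narrow heads. The function $F_x$ and the attention matrices are compositions of polynomials and softmaxes in these finitely many arguments. Their derivatives of order at most two therefore grow at most polynomially, uniformly in $B^e(x)$.

## 3 Theory

Let $\Theta$ collect all weights, including queries and keys, with independent standard Gaussian priors. Given inputs $x^1,\dots,x^P$, labels $Y\in\mathbb R^P$ and a temperature $\mathcal T>0$, the posterior has density

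$$\mathcal Z^{-1}\exp\big(-\|Y-f(X)\|^2/2\mathcal T\big)$$

with respect to the prior. Here $f(X)$ is the vector of training outputs. Unmarked norms are Euclidean or Frobenius.

### 3.1 Statement of the results

**Definitions.** An *order parameter* is a triple $\theta=(\mathbf U,m,\Sigma)$.

- $\mathbf U=(U^{(\ell)})_{\ell=1}^{L+1}$ consists of positive definite matrices of the sizes in (4). If $\rho=1$, then $U^{(\ell+1)}$ is the leading block of $U^{(\ell)}$.
- $m$ is a matrix of the size of $w$, with rows $m_\pi$.
- For wide heads only, $\Sigma=(\Sigma_e)$ consists of positive definite $2N_0\times2N_0$ matrices. Each is the covariance of a key–query pair $(k,q)$. Its key–query block is denoted $\bar M_e$.

Write $f_\theta(x)=f(x;m,\bar M)$, and let $\Omega^e_\theta(x)$ be the corresponding attention matrices. With $A_e(x)=\nabla_{\bar M_e}f_\theta(x)$, define $\mathcal K=\mathcal K_{\rm path}+\mathcal K_{QK}$ by

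$$\mathcal K_{\rm path}(x,x')=\sum_{\pi,\pi'}U^{\pi\pi'}\,\nabla_{m_\pi}f_\theta(x)\cdot\nabla_{m_{\pi'}}f_\theta(x'),$$

$$\mathcal K_{QK}(x,x')=\frac1G\sum_e\operatorname{Cov}_{(k,q)\sim\mathcal N(0,\Sigma_e)}\big(k^\top A_e(x)q,\ k^\top A_e(x')q\big).$$

Terms involving $\Sigma$ are absent for narrow heads. Let $K$ be the $P\times P$ training matrix of $\mathcal K$.

Put $\mathcal D(A)=\operatorname{Tr}(A-I)-\ln\det A\ge0$. Let $U^{(\ell)}_{\rm new}$ be the block of $U^{(\ell)}$ on the new rows. Let $U_{\rm ext}^{(\ell+1)}=I_H\otimes U^{(\ell+1)}$, with an additional diagonal block $I_{2HG}$ for narrow heads. Set

$$\mathcal I(\mathbf U)=\mathcal D(U^{(L+1)})+\sum_{\ell=1}^L\left[\operatorname{Tr}\big((U_{\rm ext}^{(\ell+1)})^{-1}U^{(\ell)}_{\rm new}-I\big)-\ln\frac{\det U^{(\ell)}}{\det U_{\rm ext}^{(\ell+1)}\,(\det U^{(\ell+1)})^\rho}\right].$$

The *prior cost* and the *action* are

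$$S_{\rm pr}(\theta)=\mathcal I(\mathbf U)+\frac1N\operatorname{Tr}(m^\top U^{-1}m)+\frac GN\sum_e\mathcal D(\Sigma_e),$$

$$S(\theta)=S_{\rm pr}(\theta)+\frac{\|Y-f_\theta(X)\|^2}{N\mathcal T}+\frac1N\ln\det\big(I+K/\mathcal T\big).\tag{6}$$

Let $S_*=\min S$. The minimum is attained (Appendix A.2).

**Assumptions.** Fix $L,H,T,\gamma,\mathcal T$ and $c\ge1$. For wide heads assume $N/c\le G\le cN$, and for narrow heads fix $G$. Fix also a set of $P^*$ test inputs. Assume

$$P,\ P^*,\ N_0,\ \|Y\|^2\le cN,\qquad\|\hat x\|^2\le c\ \text{ for every training and test input.}$$

Constants $C$ depend only on the fixed quantities, and we take $N\ge C$. Put $\delta=N^{-1/12}$ for wide heads and $\delta=N^{-1/4}$ for narrow heads.

**Result 1 (free energy and mean predictor).** *Under the assumptions,*

$$\Big|-\frac2N\ln\mathcal Z-S_*\Big|\le C\delta.\tag{7}$$

*There is a probability measure $\varpi$ on $\mathcal M=\{\theta:S(\theta)\le S_*+\sqrt\delta\}$ such that, for every training or test input $x$, the posterior mean satisfies*

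$$\Big|\mathbb E[f(x)]-\int f_\theta(x)\,\varpi(d\theta)\Big|\le C\delta.\tag{8}$$

**Result 2 (meaning of the order parameter).** *Under the assumptions, a posterior sample $\Theta$ can be coupled with a random $\theta$ whose component $\mathbf U$ equals the overlaps (4) of $\Theta$. For each $j\ge1$, each head $e$ and each training or test input $x$, the variables*

$$S(\theta)-S_*,\qquad\|\Omega^e(x)-\Omega^e_\theta(x)\|,\qquad\mathbb E[f(x)\mid\theta]-f_\theta(x)$$

*have $L^j$ norm at most $C_j\delta$.*

For wide heads, $f_\theta(x)=\langle m,\xi_\theta(x)\rangle$ is linear in $m$. Up to normalization, $\xi_\theta$ is the attentioned input of [2], evaluated at the learned attention. The training matrix $K_{QK}=K_{QK}(m)$ is quadratic in $m$.

**Result 3 (kernel form).** *For wide heads, under the assumptions, every minimizer of $S$ satisfies*

$$f_\theta(x^*)=\tilde k^\top(\tilde K+\mathcal TI)^{-1}Y,\qquad\tilde{\mathcal K}(x,x')=\big\langle\xi_\theta(x),(U^{-1}\otimes I+\mathcal R)^{-1}\xi_\theta(x')\big\rangle.\tag{9}$$

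*Here $\tilde K$ is the training matrix of $\tilde{\mathcal K}$ and $\tilde k^\mu=\tilde{\mathcal K}(x^*,x^\mu)$. The operator $\mathcal R\succeq0$ is defined by*

$$\langle m',\mathcal Rm'\rangle=\operatorname{Tr}\big[(K+\mathcal TI)^{-1}K_{QK}(m')\big],$$

*and $\operatorname{Tr}\mathcal R\le C$.*

**Derivation.** Complete proofs are in Part II. The difficulty is that the posterior fluctuates in at least order $N$ directions and need not be log-concave.

We first condition on the overlaps $\mathbf U$. For wide heads, we also condition on the key–query overlaps along the leading principal directions of the tokens. We then reveal a very noisy observation of the remaining variables. This costs $o(N)$ in entropy, yet it confines each example's fluctuations to a range on which (5) is almost affine. Given the remaining key weights, the problem is then a linear Gaussian one, which produces the determinant in (6). An explicit trial distribution gives the matching bound.

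### 3.2 Interpretation and implications for generalization

**The frozen theory.** Take wide heads with $\gamma=\rho=0$. Then $\mathcal K_{QK}=0$, $\mathcal R=0$, and $\Sigma_e=I$ is optimal. Minimizing (6) over $m$ leaves

$$\mathcal I(\mathbf U)+\tfrac1NY^\top(K+\mathcal TI)^{-1}Y+\tfrac1N\ln\det(I+K/\mathcal T).$$

This is the action of [2] up to an additive constant, and (9) is their predictor. In this case $f$ is Gaussian given $\mathbf U$, so $\mathbb E[f(x^*)]$ is exactly the posterior average of their predictor. Result 2 shows that $\mathbf U$ concentrates on near-minimizers of their action.

**Effects of learning the attention.** For $\gamma>0$, the paths themselves adapt to the labels. In addition, the determinant penalizes outputs that are sensitive to fluctuations of the queries and keys. For wide heads, this penalty acts on the value weights as the extra regularizer $\mathcal R$. For narrow heads, it enters through the paths that end at queries and keys, and $U$ can correlate these with the paths that end at the readout.

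**Using the predictor formula.** Suppose that all points of $\mathcal M$ agree with one minimizer on the test set, up to root-mean-square error $\epsilon$. By (8), so does the mean predictor, up to $\epsilon+C\delta$. We do not claim that such agreement always holds. Section 4.1 verifies it in an example.

## 4 Solvable tasks

We use wide heads with $L=H=1$, $\rho=0$, $G=N$, readout from the last token, and $P/N\to\alpha>0$. Unless stated otherwise, $T=2$, $\gamma=1$ and $B=0$. All vectors named $u$ or $n$ are orthonormal, and each example $\mu$ has its own nuisance direction $n^\mu$. Proofs are in Part III.

### 4.1 Same or different

**Task definition.** The tokens are $\hat x_t^\mu=u_{t,s_t^\mu}+n^\mu$ with $s^\mu_t=\pm1$, and the label is $y^\mu=s^\mu_1s^\mu_2$. The training and test sets have equal size, and the four patterns are equally frequent in each.

**Results.** For all $\alpha,\mathcal T>0$, the mean squared test error of the mean predictor tends to 0. With attention frozen at the uniform pattern ($\gamma=0$), it equals 1 at every width.

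### 4.2 Learning an attention pattern

**Task definition.** Let $\varsigma$ be the logistic function. Take $\hat x_2^\mu=s^\mu u_2+n^\mu$, $\hat x^\mu_1=\hat x^\mu_2+u_1$ and $y^\mu=\varsigma(s^\mu)$, with $s^\mu\in\{0,1,2\}$ equally frequent.

**Results.** For each $\mathcal T$ and all sufficiently large $\alpha$, the training average of $(\Omega_{12}-\frac12)^2$ exceeds a positive constant with posterior probability tending to one. Its prior expectation is $O(1/N)$.

### 4.3 Two necessary features of the theory

**The query–key kernel.** There is a dataset, with $T=3$ and a mask, for which (7) fails at small $\mathcal T$ if $\mathcal K_{QK}$ is deleted from the action.

**The scaling.** There is a dataset for which the left side of (7) does not tend to zero when $\gamma=\sqrt G$, that is, under $1/\sqrt G$ scaling.

## 5 Conclusion and Discussion

**Conclusion.** Under mean-field attention scaling, kernel renormalization extends to learned queries and keys. A single action governs the attention patterns and the way their paths are combined.

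**Limitations and Outlook.** Learned attention under $1/\sqrt G$ scaling remains open, and Sec. 4.3 shows that it needs a different formula. We do not treat wide heads that read hidden activations, nonlinear feedforward blocks, or normalization layers. The variables $m$ and $\Sigma$ are high-dimensional, and we give no efficient algorithm for minimizing $S$. The exponents in $\delta$ are not claimed to be optimal.

# Appendices

# Part I. Related theory

Hron et al. [10] obtain Gaussian process limits of attention networks at fixed sample size. Bordelon et al. [4] study training dynamics in infinite-size limits with $1/G$ attention scaling. The closest Bayesian treatment of learned attention is that of Lavie et al. [5]. They derive a posterior over attention patterns at infinite model dimension and analyze a copy task, in a scaling where the log-determinant is subleading. The high-dimensional analyses [6, 7] concern Gaussian tokens and a matched teacher.

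Three ideas in our proofs come from earlier work.

- Bassetti et al. [11] represent deep linear networks exactly as Wishart mixtures, using Cholesky factors. Lemma 1 adapts this representation to attention paths.
- Decomposing a measure by a weak Gaussian observation is due to Eldan [12], in the form given by El Alaoui and Montanari [13]. We prove the estimates we need directly.
- The combination of a prior cost, a fit and a tangent-kernel determinant is familiar from the evidence approximation of MacKay [14]. In (6), the determinant takes part in the minimization, and the covariances $\mathbf U$ and $\Sigma$ are renormalized.

# Part II. Theory

## A Definitions

### A.1 Conventions

Write $\Phi(K)=\ln\det(I+K/\mathcal T)$. Let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to the standard Gaussian measure.

For a random variable $\zeta$ and a number $b>0$, the notation $\zeta\lesssim b$ means $\|\max(\zeta,0)\|_{L^j}\le C_jb$ for all $j$. Such bounds can be added and pass to conditional expectations. For nonnegative variables they can also be multiplied, by Hölder's inequality.

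We treat both architectures together. For wide heads, put $r=\min(N_0,\lceil N^{1/6}\rceil)$. For narrow heads, put $r=1$ and delete everything below that involves $\beta_e,Z_e,\Xi,\Lambda,\chi$ or $\mathcal A$. With $\eta=N^{-1/4}$, in both cases

$$r\eta\le2\delta,\qquad r/(\eta\sqrt N)\le2\delta,\qquad r^2\ln N\le CN\delta.$$

For wide heads, choose a basis of $\mathbb R^{N_0}$ that diagonalizes $\sum_{\mu\le P}\hat x^\mu\hat x^{\mu\top}$, with decreasing eigenvalues. A subscript $\perp$ deletes the first $r$ coordinates. The trace is at most $CN$, so

$$\sum_{\mu\le P}\hat x_\perp^\mu\hat x_\perp^{\mu\top}\preceq CN\delta^2I.\tag{10}$$

Order the columns of $W_e=(W_K^e,W_Q^e)$, and the coordinates of $\Sigma_e$, so that the $r$ leading key coordinates and the $r$ leading query coordinates come first. Subscripts $K$ and $Q$ select key and query columns.

### A.2 Coordinates

**Lemma 1.** *There are functions $\beta=(\{\beta_\ell\},\{\beta_e\})$, $z=(\omega,\{Z_e\})$ and $\Xi=\{\Xi_e\}$ of $\Theta$, independent under the prior, with the following properties.*

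*(i) The variables $z$ and $\Xi$ are standard Gaussian. There are at most $CrN$ entries in $z$ and $Cr^2$ in $\beta$.*

*(ii) The $\beta_\ell$ parametrize $\mathbf U$ bijectively, and the Cholesky factor $\Gamma$ of $U$ is polynomial in them. Each $\beta_e$ is a $2r\times2r$ lower triangular matrix with positive diagonal. Moreover,*

$$w=\Gamma\omega,\qquad W_e^\top W_e=(\sqrt G\beta_e^\top,Z_e)^\top(\sqrt G\beta_e^\top,Z_e)+0\oplus\Xi_e^\top\Xi_e.$$

*(iii) With $\mathcal J(\beta)=N\mathcal I(\mathbf U)+G\sum_e\mathcal D(\beta_e\beta_e^\top)$, the prior density $p_0$ of $\beta$ satisfies*

$$|2\ln p_0(\beta)+\mathcal J(\beta)|\le Cr^2\big(\ln N+\mathcal J(\beta)/N\big).$$

*Proof.* Write $R^{(\ell)}=\sqrt N\,\Gamma_\ell O_\ell$, where $\Gamma_\ell$ is the Cholesky factor of $U^{(\ell)}$ and $O_\ell$ has orthonormal rows. The new rows equal $\Gamma_{\rm ext}g_\ell$, where $\Gamma_{\rm ext}$ is the Cholesky factor of $U^{(\ell+1)}_{\rm ext}$. The matrix $g_\ell$ stacks the $O_{\ell+1}V^{(\ell)h}$ and, for narrow heads, the query and key matrices. It is standard Gaussian given the higher layers.

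Apply Gram–Schmidt to the rows of $g_\ell$, after those of $O_{\ell+1}$ if $\rho=1$. This gives $g_\ell=\sqrt N\beta_\ell O_\ell$ with $\beta_\ell=(\beta_\ell',\beta_\ell'')$. The block $\beta_\ell''$ is lower triangular, and $\beta'_\ell$ is absent if $\rho=0$. Put $\beta_{L+1}=\|a\|/\sqrt N$.

The new rows of $\Gamma_\ell$ are $\Gamma_{\rm ext}\beta_\ell$, which gives the bijection and the polynomial dependence. The $\ell$-th summand of $\mathcal I$ equals $\|\beta_\ell'\|^2+\mathcal D(\beta_\ell''\beta_\ell''^\top)$. Take $\omega=O_1V^{(0)}$.

For a wide head, apply an orthogonal transformation of $\mathbb R^G$ that makes the first $2r$ columns of $W_e$ triangular and depends only on these columns. The result is

$$\begin{pmatrix}\sqrt G\beta_e^\top&Z_e\\0&\Xi_e\end{pmatrix},$$

with $Z_e$ and $\Xi_e$ standard Gaussian and independent of $\beta_e$. This proves (i) and (ii).

The free entries of $\beta$ are independent. With $n=N$ or $n=G$, an off-diagonal entry is $\mathcal N(0,1/n)$, and its value $t$ contributes $nt^2$ to $\mathcal J$. A diagonal entry is $n^{-1/2}$ times a chi variable with $n-i$ degrees of freedom, where $i\le Cr$. It contributes $n\iota(t)$, where $\iota(t)=t^2-1-2\ln t\ge(t-1)^2$. Its density is $c_{n,i}\,t^{-i-1}e^{-n\iota(t)/2}$, and Stirling's formula gives $|\ln c_{n,i}|\le Cr\ln N$. There are at most $Cr$ diagonal entries, and $|\ln t|\le C(1+\iota(t))$. This proves (iii). ∎

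Order parameters have matching coordinates $(\beta,\bar z,\Lambda)$, with $\bar z=(\bar\omega,\{\bar Z_e\})$ and $\Lambda_e\succ0$:

$$m=\Gamma\bar\omega,\qquad\Sigma_e=\tfrac1G\bar W_e^\top\bar W_e+0\oplus\Lambda_e,\qquad\bar W_e=(\sqrt G\beta_e^\top,\bar Z_e).$$

This is a bijection, in which $\Lambda_e$ is a Schur complement of $\Sigma_e$. Taking traces and determinants gives

$$NS_{\rm pr}(\theta)=\mathcal J(\beta)+\|\bar z\|^2+G\sum_e\mathcal D(\Lambda_e).\tag{11}$$

Thus $S$ has compact sublevel sets. Evaluating it at $m=0$ and identity covariances gives $S_*\le C$.

We write $C_\theta$ for a bound of the form $C(1+S_{\rm pr}(\theta))^C$. The quantities $\|\Gamma\|$, $\|m\|/\sqrt N$, $\|\Sigma_e\|_{\rm op}$ and $\|\bar W_e\|_{\rm op}/\sqrt N$ are at most $C_\theta$. By (5),

$$A_e(x)=\sqrt N\,\hat x\,b_e(x)\,\hat x^\top,\qquad\|b_e(x)\|\le C_\theta.\tag{12}$$

### A.3 A typical set

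Let $\mathcal X$ be the linear map $\{M_e'\}\mapsto\{\hat x_\perp^\top M_e'\hat x_\perp\}_{e,x}$, where $x$ runs over the training and test inputs. Its Frobenius norm satisfies $\|\mathcal X\|^2\le CN$. Put

$$\chi=\{\chi_e(x)\}=\frac{\sqrt N}{G}\,\mathcal X\big(\{\Xi_{e,K}^\top\Xi_{e,Q}\}\big).$$

Let $\mathcal A$ be the set of $\Xi$ for which $\|\chi\|^2\le CN$ and, for every $e$, both $\|\Xi_e\|_{\rm op}\le C\sqrt N$ and

$$\sum_{\mu,\mu'\le P}\big\|\hat x_\perp^{\mu\top}(\Xi_{e,K}^\top\Xi_{e,K}/G-I)\hat x_\perp^{\mu'}\big\|^2\,\big\|\hat x_\perp^{\mu\top}\hat x_\perp^{\mu'}\big\|^2\le CN\delta^2.\tag{13}$$

For a standard Gaussian matrix $g$ with $G-2r$ rows and fixed vectors $v,v'$,

$$|v^\top(g^\top g/G-I)v'|\lesssim\|v\|\|v'\|/\sqrt N.\tag{14}$$

By (10) and (14), the left side of (13) has prior mean at most $CN\delta^2$. Also $\mathbb E\|\chi\|^2\le CN$ and $\mathbb E\|\Xi_e\|_{\rm op}\le C\sqrt N$ under the prior. For large enough constants, Markov's inequality therefore gives $\mathcal A$ prior probability at least $1/2$. By Gaussian isoperimetry, $d=\operatorname{dist}(\Xi,\mathcal A)$ has prior tail $\mathbb P(d>t)\le e^{-t^2/2}$.

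Write $\Xi_K=\{\Xi_{e,K}\}$ and $\Xi_Q=\{\Xi_{e,Q}\}$. Let $d_K=\min_{\Xi^0\in\mathcal A}\|\Xi_K-\Xi^0_K\|$, so that $d_K\le d$.

## B Three estimates

**Lemma 2.** *Let $\nu$ have mean $\bar v$, and let $y(v)=y_0+\mathsf Jv$. Then*

$$2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|y(v)\|^2\ \ge\ \|\bar v\|^2+\mathcal T^{-1}\|y(\bar v)\|^2+\Phi(\mathsf{JJ}^\top),$$

*with equality for $\nu=\mathcal N\big(\bar v,(I+\mathsf J^\top\mathsf J/\mathcal T)^{-1}\big)$.*

*Proof.* The difference of the two sides is twice the relative entropy of $\nu$ with respect to that Gaussian. ∎

For weights and an order parameter with the same $\beta$, put $J(x)=\nabla_{\bar z}f_\theta(x)$ and define

$$f_{\rm lin}(x)=f_\theta(x)+J(x)\cdot(z-\bar z)+\sum_e\big\langle A_e(x)_\perp,\ \Xi_{e,K}^\top\Xi_{e,Q}/G-\Lambda_{e,KQ}\big\rangle.$$

Given $\Xi_K$, the vector $f_{\rm lin}(X)$ is affine in $(z,\Xi_Q)$. The Gram matrix of its linear part is

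$$K[\Xi_K]^{\mu\mu'}=J(x^\mu)\cdot J(x^{\mu'})+G^{-2}\sum_e\big\langle\Xi_{e,K}A_e(x^\mu)_\perp,\ \Xi_{e,K}A_e(x^{\mu'})_\perp\big\rangle.$$

With $\Delta_e=(0,Z_e-\bar Z_e)$, measure the fluctuation at $x$ by

$$\varepsilon(x)=\|(\omega-\bar\omega)\hat x\|+\sum_e\Big(\|\Delta_{e,K}\hat x\|+\|\Delta_{e,Q}\hat x\|+\big\|\chi_e(x)-\sqrt N\hat x_\perp^\top\Lambda_{e,KQ}\hat x_\perp\big\|\Big).$$

**Lemma 3.** *Let $\varepsilon=\varepsilon(x)$ and $\kappa=C_\theta(1+\varepsilon/\sqrt N)^C$. Then*

$$|f(x)-f_{\rm lin}(x)|\le\kappa\,\varepsilon^2/\sqrt N,\qquad\|\Omega^e(x)-\Omega_\theta^e(x)\|\le\kappa\,\varepsilon/\sqrt N.$$

*Proof.* We have $w-m=\Gamma(\omega-\bar\omega)$ and, for each head,

$$M-\bar M=\tfrac1G\big(\bar W_K^\top\Delta_Q+\Delta_K^\top\bar W_Q+\Delta_K^\top\Delta_Q\big)+0\oplus\big(\Xi_K^\top\Xi_Q/G-\Lambda_{KQ}\big).$$

The two arguments of $F_x$ therefore differ by at most $C_\theta(\varepsilon/\sqrt N+\varepsilon^2/N)$. This gives the bound on attention. It also bounds the remainder of the first-order Taylor expansion of (5) by $\kappa\varepsilon^2/\sqrt N$. That expansion differs from $f_{\rm lin}$ by $G^{-1}\sum_e\langle A_e,\Delta_{e,K}^\top\Delta_{e,Q}\rangle$, which is at most $C_\theta\varepsilon^2/\sqrt N$ in absolute value by (12). ∎

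**Lemma 4.** $\ |\Phi(K[\Xi_K])-\Phi(K)|\le C_\theta N\delta\,(1+d_K/\sqrt N)$.

*Proof.* The $\bar\omega$ part of $J$ has Gram matrix $K_{\rm path}$, which settles the case of narrow heads. For wide heads we use three inequalities. For matrices $\mathsf J,\mathsf J'$ with $P$ rows and matrices $K_1,K_2\succeq0$:

(a) $|\Phi(\mathsf{JJ}^\top)-\Phi(\mathsf J'\mathsf J'^\top)|\le\sqrt{P/\mathcal T}\,\|\mathsf J-\mathsf J'\|$;

(b) $|\Phi(K_1)-\Phi(K_2)|\le\sqrt P\,\|K_1-K_2\|/\mathcal T$;

(c) $0\le\Phi(K_1+K_2)-\Phi(K_1)\le\operatorname{rank}(K_2)\ln(1+\operatorname{Tr}K_2/\mathcal T)$.

The first two hold because the gradients have rank at most $P$ and operator norm at most $\mathcal T^{-1/2}$ and $\mathcal T^{-1}$, respectively. The third follows from $\Phi(K_1+K_2)\le\Phi(K_1)+\Phi(K_2)$.

We compare both kernels with

$$K_0^{\mu\mu'}=J(x^\mu)\cdot J(x^{\mu'})+G^{-1}\sum_e\big\langle A_e(x^\mu)_\perp,A_e(x^{\mu'})_\perp\big\rangle.$$

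*From $K[\Xi_K]$ to $K_0$.* Replace $\Xi_K$ by a nearest $\Xi_K^0$ with $\Xi^0\in\mathcal A$. By (10) and (12), the feature matrix changes by at most $C_\theta\delta d_K$ in norm. By (a), $\Phi$ changes by at most $C_\theta\sqrt N\delta d_K$. By (12) and (13), $\|K[\Xi_K^0]-K_0\|^2\le C_\theta N\delta^2$. By (b), the remaining change is at most $C_\theta N\delta$.

*From $K$ to $K_0$.* Fix a head, and let $\mathsf A^\mu$ be the symmetric matrix of the quadratic form $(k,q)\mapsto k^\top A_e(x^\mu)q$. The head contributes $\frac2G\operatorname{Tr}(\mathsf A^\mu\Sigma_e\mathsf A^{\mu'}\Sigma_e)$ to $K$. Split $\Sigma_e=\Sigma'+\Sigma''$, with $\Sigma'=\bar W_e^\top\bar W_e/G$ and $\Sigma''=0\oplus\Lambda_e$. The contribution is then the sum of the Gram matrices of the three features

$$\sqrt{2/G}\;\Sigma'^{1/2}\mathsf A^\mu\Sigma'^{1/2},\qquad\sqrt{4/G}\;\Sigma'^{1/2}\mathsf A^\mu\Sigma''^{1/2},\qquad\sqrt{2/G}\;\Sigma''^{1/2}\mathsf A^\mu\Sigma''^{1/2}.$$

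The first Gram matrix has rank at most $4r^2$ and trace at most $C_\theta N$. By (c), deleting it changes $\Phi$ by at most $C_\theta N\delta$.

In the other two features, replace $\Lambda_e$ by $I$. Since $\iota(t)\ge(t-1)^2$, we have $\|\Lambda_e^{1/2}-I\|^2\le\mathcal D(\Lambda_e)\le C_\theta$. By (10) and (12), the feature matrix changes by at most $C_\theta\sqrt N\delta$. By (a), $\Phi$ changes by at most $C_\theta N\delta$.

After this replacement, the second feature has the same Gram matrix as $\frac2G\bar W_e\mathsf A^\mu(0\oplus I)$, which is the $\bar Z_e$ part of $J(x^\mu)$. The third has Gram matrix $G^{-1}\langle A_e(x^\mu)_\perp,A_e(x^{\mu'})_\perp\rangle$. Doing this for all heads yields $K_0$. ∎

## C The partition function

### C.1 Lower bound

Fix $\theta=(\beta,\bar z,\Lambda)$ with $S(\theta)\le S_*+1$. Let $\mathcal Z(\beta)$ be the prior expectation of the likelihood given $\beta$. By Jensen's inequality, every law $\nu$ of $(z,\Xi)$ satisfies

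$$-2\ln\mathcal Z(\beta)\le2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|Y-f(X)\|^2.\tag{15}$$

**The trial distribution.** For each head, suppressing $e$ and placing keys first, write

$$\Lambda=E^\top E,\qquad E=\begin{pmatrix}E_1&E_{12}\\0&E_2\end{pmatrix},$$

with $E$ upper triangular and of positive diagonal. Then $\Lambda_{KQ}=E_1^\top E_{12}$, and

$$\|E_1-I\|^2+\|E_{12}\|^2\le\mathcal D(E_1^\top E_1)+\|E_{12}\|^2\le\mathcal D(\Lambda)\le C.\tag{16}$$

Let $\Xi_K=gE_1$, with $g$ standard Gaussian and independent across heads. Given $\Xi_K$, let $(z,\Xi_Q)$ be Gaussian with mean $(\bar z,gE_{12})$. Choose the covariance that gives equality in Lemma 2 for $Y-f_{\rm lin}(X)$. This covariance is at most $I$. Call the resulting law $\nu$.

**Its cost.** The conditional mean of $f_{\rm lin}(X)$ is $f_\theta(X)+\epsilon$, where

$$\epsilon^\mu=\sum_e\big\langle A_e(x^\mu)_\perp,\ E_1^\top(g^\top g/G-I)E_{12}\big\rangle.$$

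By (10), (12), (14) and (16),

$$\mathbb E_\nu\|\epsilon\|^2\le C\sum_{e,\mu}\|E_{12}\hat x^\mu_\perp\|^2\le CN\delta^2.$$

Also $d_K\lesssim\sqrt N$, because $g$ has the prior law of $\Xi_K$ and $\|g(E_1-I)\|\le C\|g\|_{\rm op}$. The chain rule for relative entropy and Lemma 2 show that $2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|Y-f_{\rm lin}(X)\|^2$ equals

$$(G-2r)\sum_e\big[\mathcal D(E_1^\top E_1)+\|E_{12}\|^2\big]+\|\bar z\|^2+\mathcal T^{-1}\mathbb E_\nu\|Y-f_\theta(X)-\epsilon\|^2+\mathbb E_\nu\Phi(K[\Xi_K]).$$

By (11), (16) and Lemma 4, this is at most $NS(\theta)-\mathcal J(\beta)+CN\delta$.

**The nonlinear remainder.** For each head,

$$\chi(x)-\sqrt N\hat x_\perp^\top\Lambda_{KQ}\hat x_\perp=\sqrt N\,\hat x_\perp^\top E_1^\top(g^\top g/G-I)E_{12}\hat x_\perp+\tfrac{\sqrt N}G(\Xi_K\hat x_\perp)^\top(\Xi_Q-gE_{12})\hat x_\perp.$$

Both terms have norm $\lesssim1$, by (14) and the covariance bound. The covariance bound also controls $z-\bar z$, so $\varepsilon(x)\lesssim\sqrt r$. Lemma 3 gives $\|f(X)-f_{\rm lin}(X)\|\lesssim\sqrt N\delta$. Since $\mathbb E_\nu\|Y-f_{\rm lin}(X)\|^2\le CN$, the Cauchy–Schwarz inequality and (15) yield

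$$\mathcal J(\beta)-2\ln\mathcal Z(\beta)\le NS(\theta)+CN\delta.\tag{17}$$

**Integration over $\beta$.** At a minimizer, the entries of $\beta$ are bounded and its diagonal entries are at least $1/C$. Keep $\bar z$ and $\Lambda$ fixed. On a cube of side $1/N$ around this $\beta$, the gradient of $S$ is at most $N^C$, by (5) and inequality (b). Hence $S\le S_*+\delta$ on a cube of side $N^{-C'}$, whose volume is at least $e^{-Cr^2\ln N}$. Integrating $p_0(\beta)\mathcal Z(\beta)$ over this cube, with (17) and Lemma 1(iii), gives

$$-2\ln\mathcal Z\le NS_*+CN\delta.\tag{18}$$

### C.2 Upper bound

From now on, the weights are drawn from the posterior.

**A priori bounds.** By (18), the posterior has density at most $e^{CN}$ with respect to the prior. Under the prior,

$$\mathbb Ee^{\mathcal J/4}\le e^{CN},\qquad\mathbb Ee^{\|z\|^2/4}\le e^{CrN},\qquad\mathbb Ee^{d^2/4}\le C.$$

The first bound holds because Lemma 1(iii) gives $p_0e^{\mathcal J/4}\le N^{Cr^2}e^{-\mathcal J/8}$. Under the posterior, $\mathbb E\exp(\|Y-f(X)\|^2/2\mathcal T)=1/\mathcal Z$. Therefore

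$$\mathcal J\lesssim N,\qquad\|z\|^2\lesssim rN,\qquad d^2\lesssim N,\qquad\|Y-f(X)\|^2\lesssim N.\tag{19}$$

**A weak observation.** Put $\tau=(z,\chi)$ and $o=\sqrt\eta\,\tau+g$, with $g$ an independent standard Gaussian vector. Let $p(\beta,o)$ be the joint density of $\beta$ and $o$. Let $\nu$ be the conditional law of $(z,\Xi)$ given $(\beta,o)$.

Write $\varphi$ for a standard Gaussian density. Write $\varphi_{\mathsf V}$ for the centered Gaussian density with covariance $\mathsf V=I\oplus(I+\sqrt\eta\,\mathcal{XX}^\top)$. Bayes' formula gives

$$\begin{aligned}&2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|Y-f(X)\|^2-2\ln p_0(\beta)+2\ln\mathcal Z\\&\qquad=2\ln\frac{\varphi(\beta)\varphi_{\mathsf V}(o)}{p(\beta,o)}-2\ln\varphi(\beta)+2\,\mathbb E_\nu\ln\frac{\varphi(o-\sqrt\eta\,\tau)}{\varphi_{\mathsf V}(o)}.\end{aligned}$$

The first ratio on the right has expectation at most 1, so its logarithm is $\lesssim1$. The second term is $\lesssim r^2$ by (19). For the third, $\mathsf V\succeq I$ gives

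$$2\ln\frac{\varphi(g)}{\varphi_{\mathsf V}(o)}\le\ln\det\mathsf V+\eta\,\tau^\top\mathsf V^{-1}\tau+2\sqrt\eta\,g^\top\mathsf V^{-1}\tau.\tag{20}$$

For wide heads, $\ln\det\mathsf V\le\sqrt\eta\|\mathcal X\|^2\le CN\delta$. Comparing $\Xi$ with a nearest point of $\mathcal A$ gives $\chi=\chi^0+\mathcal X(M')$, where

$$\|\chi^0\|^2\le CN,\qquad\|M'\|\le C(d+d^2/\sqrt N)\lesssim\sqrt N.$$

Since $\mathcal X^\top(I+\sqrt\eta\mathcal{XX}^\top)^{-1}\mathcal X\preceq\eta^{-1/2}I$, the contribution of $\chi$ to $\eta\,\tau^\top\mathsf V^{-1}\tau$ is $\lesssim\sqrt\eta N\le N\delta$.

For both architectures, the contribution of $z$ is $\lesssim\eta rN\le2N\delta$. Given $\tau$, the last term in (20) is centered Gaussian with variance at most $4\eta\,\tau^\top\mathsf V^{-1}\tau$. With Lemma 1(iii), we conclude that

$$\mathcal J(\beta)+2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|Y-f(X)\|^2+2\ln\mathcal Z\lesssim N\delta.\tag{21}$$

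**The random order parameter.** Let $\nu_K$ be the marginal of $\Xi_K$ under $\nu$, and let $\bar\Xi_Q=\mathbb E_\nu[\Xi_Q\mid\Xi_K]$. For each head, form $(\Xi_{e,K},\ \bar\Xi_{e,Q}+g_e')$, where $g'_e$ is fresh standard Gaussian noise. Append $2r$ independent standard Gaussian rows. Call the resulting $G$-row matrices $\tilde\Xi_e$, and call their joint law $\tilde\nu$.

Define $\theta=(\beta,\bar z,\Lambda)$, a function of $(\beta,o)$, by

$$\bar z=\mathbb E_\nu z,\qquad\Lambda_e=G^{-1}\,\mathbb E_{\tilde\nu}\,\tilde\Xi_e^\top\tilde\Xi_e\succ0.$$

Then $\Lambda_{e,KQ}=G^{-1}\mathbb E_\nu\,\Xi_{e,K}^\top\Xi_{e,Q}$, and so

$$\mathbb E_\nu f_{\rm lin}(x)=f_\theta(x).\tag{22}$$

The relative entropy of $\tilde\nu$ with respect to $\bigotimes_e\mathcal N(0,\Lambda_e)^{\otimes G}$ equals $\mathrm{KL}(\tilde\nu)-\frac G2\sum_e\mathcal D(\Lambda_e)$, and is nonnegative. Hence

$$G\sum_e\mathcal D(\Lambda_e)\le2\,\mathrm{KL}(\tilde\nu)=2\,\mathrm{KL}(\nu_K)+\mathbb E_\nu\|\bar\Xi_Q\|^2.\tag{23}$$

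Apply Lemma 2 to the conditional law of $(z,\Xi_Q)$ given $\Xi_K$, and average over $\nu_K$. The chain rule, Jensen's inequality, (22) and (23) give

$$\begin{aligned}&2\,\mathrm{KL}(\nu)+\mathcal T^{-1}\mathbb E_\nu\|Y-f_{\rm lin}(X)\|^2\\&\qquad\ge\|\bar z\|^2+G\sum_e\mathcal D(\Lambda_e)+\mathcal T^{-1}\|Y-f_\theta(X)\|^2+\mathbb E_\nu\Phi(K[\Xi_K]).\end{aligned}\tag{24}$$

The same argument with $y=0$ in Lemma 2 gives $NS_{\rm pr}(\theta)\le\mathcal J+2\,\mathrm{KL}(\nu)$. This is $\lesssim N$ by (18) and (21). Thus $C_\theta\lesssim1$.

**The nonlinear remainder.** Since $o$ is fixed under $\nu$,

$$\tau-\mathbb E_\nu\tau=-\eta^{-1/2}\big(g-\mathbb E[g\mid\beta,o]\big).$$

So any fixed linear functional of $\tau-\mathbb E_\nu\tau$ with bounded norm is $\lesssim\eta^{-1/2}$ in absolute value. The matrices defining $\varepsilon(x)$ have $O(r)$ entries, each of this form. Hence $\varepsilon(x)^2\lesssim r/\eta$. Lemma 3 now gives, for every training or test input,

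$$|f(x)-f_{\rm lin}(x)|\lesssim\delta,\qquad\|\Omega^e(x)-\Omega_\theta^e(x)\|\lesssim\delta.\tag{25}$$

By (19) and (25), replacing $f$ by $f_{\rm lin}$ in (21) costs $\lesssim N\delta$. By (19) and Lemma 4, so does replacing $\mathbb E_\nu\Phi(K[\Xi_K])$ by $\Phi(K)$ in (24). Combining (21), (24) and (11) gives

$$NS(\theta)+2\ln\mathcal Z\lesssim N\delta.\tag{26}$$

## D Proofs of the results

**Result 2.** The order parameter of Appendix C.2 has the same $\beta$ as $\Theta$, and hence the same $\mathbf U$. Adding (18) and (26) gives $0\le S(\theta)-S_*\lesssim\delta$. The other two bounds follow from (22) and (25), since $\theta$ is a function of $(\beta,o)$. ∎

**Result 1.** Since $S(\theta)\ge S_*$, (26) gives $NS_*+2\ln\mathcal Z\le CN\delta$. Together with (18), this is (7).

By Result 2 and Markov's inequality, $\mathbb P(\theta\notin\mathcal M)\le C_j\delta^{j/2}$ for every $j$. Let $\varpi$ be the law of $\theta$ conditioned on $\mathcal M$. By (5), $|f_\theta(x)|\le C_\theta\sqrt N\lesssim\sqrt N$. The conditioning therefore changes $\mathbb Ef_\theta(x)$ by at most $C_j\sqrt N\delta^{j/4}$, which is $O(\delta)$ for large $j$. Result 2 also gives $|\mathbb Ef(x)-\mathbb Ef_\theta(x)|\le C\delta$, and (8) follows. ∎

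**Result 3.** We have $\nabla_m\Phi(K)=2\mathcal Rm$. Stationarity in $m$ therefore reads

$$(U^{-1}\otimes I+\mathcal R)\,m=\mathcal T^{-1}\sum_\mu\big(y^\mu-\langle m,\xi_\theta(x^\mu)\rangle\big)\,\xi_\theta(x^\mu).$$

These are the normal equations of ridge regression, and they give (9). At a minimizer, $K_{QK}^{\mu\mu}(m')\le C\|m'\hat x^\mu\|^2/G$. Sum this over $\mu$ and over an orthonormal basis of matrices $m'$. Since $(K+\mathcal TI)^{-1}\preceq\mathcal T^{-1}I$, we obtain $\operatorname{Tr}\mathcal R\le CP/G\le C$. ∎

# Part III. Solvable tasks

In these examples $U$ is a scalar, and $U$ and $\|\bar M\|$ are bounded on $\mathcal M$. For $T=2$ and $\gamma=1$,

$$f_\theta(x)=m\cdot\hat x_2+\varsigma\big((\hat x_1-\hat x_2)^\top\bar M\hat x_2\big)\ m\cdot(\hat x_1-\hat x_2).$$

In Appendices E and F, $K_{\rm path}-UI$ is positive semidefinite, of bounded rank, and of trace $O(UN)$.

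## E Same or different

Put $S_0(\mathbf U)=\mathcal I(\mathbf U)+\frac PN\ln(1+U/\mathcal T)$. Since $K\succeq UI$,

$$S(\theta)\ge S_0(\mathbf U)+\frac{\|m\|^2}{NU}+\frac{\|Y-f_\theta(X)\|^2}{N\mathcal T}.\tag{27}$$

For an upper bound on $S_*$, let $\mathbf U$ minimize $S_0$, and give $\Sigma$ identity key and query blocks. Take

$$\bar M=N^{-1/4}(u_{1,+}-u_{1,-})(u_{2,+}-u_{2,-})^\top,\qquad m=\coth(N^{-1/4}/2)\,(u_{1,+}+u_{1,-}-u_{2,+}-u_{2,-}).$$

Then $f_\theta(X)=Y$ and $\mathcal D(\Sigma)=o(1)$. Both $\|m\|^2$ and $\operatorname{Tr}K_{QK}$ are $O(\sqrt N)$. Hence $S_*\le\min S_0+o(1)$. By (27), uniformly on $\mathcal M$, we have $\|m\|^2=o(N)$ and the mean squared training error is $o(1)$.

Deleting $n^\mu$ from an input changes $f_\theta$ by at most $|m\cdot n^\mu|+C\|m\|\|\bar Mn^\mu\|$. The mean square of this change, over either the training or the test set, is at most $C\|m\|^2/P=o(1)$. After the deletion the two sets coincide. So the test error is $o(1)$ uniformly on $\mathcal M$, and (8) transfers this to the mean predictor.

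For $\gamma=0$, the identity $\sum_\mu y^\mu(u_{1,s_1^\mu}+u_{2,s_2^\mu})=0$ gives $KY=UY$. It also gives $\sum_\mu\mathcal K(x^*,x^\mu)y^\mu=0$ at each test input. The mean test prediction is therefore zero for every $U$. ∎

## F Learning an attention pattern

Put $b=u_1^\top\bar Mu_2$ and $\epsilon^\mu=u_1^\top\bar Mn^\mu$. On $\mathcal M$ we have $\|\epsilon\|\le C$, and

$$f_\theta(x^\mu)=m\cdot n^\mu+(m\cdot u_2)\,s^\mu+(m\cdot u_1)\,\varsigma(bs^\mu+\epsilon^\mu).$$

The functions $1$, $s$ and $\varsigma(s)$ are linearly independent on $\{0,1,2\}$. By continuity, there are absolute constants $b_0,d_0>0$ with the following property. For $|b|\le b_0$ and large $N$, the squared distance from $Y$ to the span of $(s^\mu)_\mu$ and $(\varsigma(bs^\mu+\epsilon^\mu))_\mu$ is at least $d_0P$. For such $\theta$, minimizing over the numbers $m\cdot n^\mu$ gives

$$S(\theta)\ge\frac PN\,\inf_{U>0}\Big[\ln(1+U/\mathcal T)+\frac{d_0}{U+\mathcal T}\Big].$$

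The infimum is positive and independent of $\alpha$.

Now take $U^{(2)}=1$, $U=1/\alpha$ and $m=u_1$. Let $\Sigma$ be the identity except for the block $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ on the key direction $u_1$ and the query direction $u_2$. This choice fits the labels exactly. For $\alpha\ge1$, it gives $S_*\le\ln\alpha+1/\mathcal T+1+o(1)$.

For large $\alpha$, the two bounds force $|b|>b_0$ throughout $\mathcal M$. Thus $\Omega_{\theta,12}(x^\mu)=\varsigma(bs^\mu+\epsilon^\mu)$ stays away from $\frac12$ in mean square. By Result 2, the same holds for the sampled attention, with probability tending to one. ∎

## G The two counterexamples

**The query–key kernel.** Take $\hat x_1=-\hat x_2=u$, $\hat x_3=n^\mu$ and $y^\mu=1$, and mask token 3 as a key. Then

$$f(x^\mu)=(w\cdot u)\tanh(u^\top Mn^\mu).$$

Given $w$ and $W_K$, the arguments of $\tanh$ are independent $\mathcal N(0,\sigma^2)$ under the prior, where $\sigma=\|W_Ku\|/G$. The event $\sigma>1$ has probability at most $e^{-N^2/C}$. For $\sigma\le1$ and $t>0$,

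$$\frac{d}{dt}\ln\tanh(\sigma t)\ge\frac2{\sinh2t}.$$

Hence the conditional probability that $|f(x^\mu)-1|\le\epsilon$ tends to zero with $\epsilon$, uniformly in $w$ and $\sigma\le1$. It follows that $\liminf_N(-\frac2N\ln\mathcal Z)\to\infty$ as $\mathcal T\to0$.

Now delete $\mathcal K_{QK}$. Choose $U=U^{(2)}=1$, $m=\coth(N^{-1/2})\,u$ and $\bar M=N^{-1/2}u\sum_\mu n^{\mu\top}$. Give $\Sigma$ the key block $I$ and the query block $I+\bar M^\top\bar M$. The labels are fitted exactly, $\mathcal D(\Sigma)=P/N$, and $K_{\rm path}$ has rank one. The modified action equals $\alpha+1+o(1)$ for every fixed $\mathcal T$, so it violates (7) at small $\mathcal T$. ∎

**The scaling.** Let $\gamma=\sqrt G$ and $Y=0$, and take all $2P$ normalized tokens orthonormal. Under the prior, the examples are independent given $U$. Hence

$$\mathcal Z=\mathbb E\,\phi_N(U)^P,\qquad\phi_N(t)=\mathbb E\big(1+t(\Omega_{12}^2+\Omega_{22}^2)/\mathcal T\big)^{-1/2}.$$

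The difference of the two logits converges in law to $\mathcal N(0,2)$. So $\phi_N\to\phi$ locally uniformly, with $\phi(t)<(1+t/2\mathcal T)^{-1/2}$ for $t>0$. Lemma 1(iii) and Laplace's method in the two variables $\mathbf U$ give

$$-\frac2N\ln\mathcal Z\ \to\ \min_{\mathbf U}\big[\mathcal I(\mathbf U)-2\alpha\ln\phi(U)\big]\ >\ \min_{\mathbf U}\big[\mathcal I(\mathbf U)+\alpha\ln(1+U/2\mathcal T)\big].$$

The inequality is strict because the first minimum is attained at some $U>0$. Evaluating (6) at $m=0$ and $\Sigma=I$ shows that the right side is at least $\limsup S_*$. ∎
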